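# Necessary conditions for the times of nonsmooth optimal impulses in distributed parameter systems

Claude

*Autonomous unpublished manuscript*

We study optimal impulse control of semilinear evolution equations in a Banach space, with convex end point constraints and a finite codimensionality condition. Suppose that the semigroup is analytic and that, near the impulse times, the data are continuous and of bounded variation in time, uniformly in the control and on bounded sets of states. Then the maximum principle holds together with an equation for every interior impulse time. The impulses need not lie in the domain of the generator, and the optimal control need only be measurable. In Hilbert space this property characterises analytic semigroups.

## 1. Introduction

An impulse control specifies when to act as well as how to act, so a maximum principle should contain a condition on the impulse times. For semilinear evolution equations with generator $A$ and end point constraints, Yong and Zhang [18, Theorem 2.1] stated two inequalities of this kind. They contain the term $\langle\psi(\tau),A\xi\rangle$, where $\psi$ is the costate and $\xi$ is the impulse applied at time $\tau$. They require that $\xi\in\mathcal D(A)$ and that the optimal control have one-sided limits at $\tau$. These are assumptions on the unknown solution, and the first is severe. For the heat equation with quadratic impulse cost and impulses supported in a smooth subdomain $\omega$, a normal optimal impulse is a multiple of $\chi_\omega\psi(\tau)$, which in general jumps across $\partial\omega$.

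In finite dimensions, timing conditions belong to the theory of multiprocesses and hybrid systems [4, 6]; see [3] for stochastic systems. The closest infinite dimensional results that we know are the following. Rüffler and Hante [16] allow state jumps, but their nonlinear result concerns classical solutions and jumps preserving the domains of the generators, with no continuously acting control. Court, Kunisch and Pfeiffer [5] optimise controls and switching times for semilinear heat equations, but the state does not jump and the data are $C^2$ in time. Neither paper has a terminal constraint. In [7, 17] the impulse times are prescribed.

In this paper we remove both assumptions on the solution when the semigroup is analytic and the data satisfy the time regularity condition (2.8) below. We keep the end point constraint, allow any Banach space, and obtain an equality. Optimality itself forces $\langle\psi(\tau),A\xi\rangle$ to exist as a limit. Conversely, the equality fails in some problem for every nonanalytic semigroup on a Hilbert space. For such semigroups, with a free terminal state and sufficiently regular data, we find exactly the impulses for which two timing inequalities always hold. We also show that the theorem of [18] is not correct as stated for general semigroups, and we prove a corrected version.

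We move an impulse together with the surrounding control by a change of time, a device used for parabolic problems in [15, 5]. Bounded variation in time was used to study the Hamiltonian in [13]. The resulting expansion is available only at the optimal point. We therefore replace Ekeland's principle by a Newton iteration followed by Brouwer's theorem, in the spirit of [9, 1]. The diffuse control variations come from [11], and the use of finite codimensionality from [8, 12]. The step specific to nonsmooth impulses is the identification of the jump of a regularised Hamiltonian, in Lemmas 3.6 and 3.7.

## 2. Control problem

We work under the following hypotheses.

**(H1)** $X$ is a real Banach space, $K\subset X$ and $\Omega\subset X\times X$ are closed and convex, $U$ is a separable metric space, and $T>0$.

**(H2)** $A$ generates a $C_0$-semigroup $S(t)$ on $X$.

**(H3)** The map $g=(f^0,f):[0,T]\times X\times U\to\mathbb R\times X$ is Fréchet differentiable in $x$. In the norm topologies, $g$ and $g_x$ are strongly measurable in $t$ and continuous in $(x,u)$. They are bounded when $x$ stays in a bounded set, and $f_x$ is bounded.

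**(H4)** The real function $\ell$ is $C^1$ on a neighbourhood of $[0,T]\times K$ in $[0,T]\times X$.

Recall that $S$ is *analytic* if and only if $S(t)X\subset\mathcal D(A)$ and $\|AS(t)\|\le C/t$ for $0<t\le1$ [14, Section 2.5]. Then $\|A^kS(t)\|\le Ct^{-k}$ for $k=1,2$ on bounded intervals.

Let $\mathcal U$ be the set of measurable maps $[0,T]\to U$. An impulse control is a finite sequence of times $0\le\tau_1<\dots<\tau_m\le T$ and vectors $\xi_j\in K$, where $m\ge0$ is free. The state and the cost are

$$x(t)=S(t)x(0^-)+\int_0^tS(t-s)f(s,x(s),u(s))\,ds+\sum_{\tau_j\le t}S(t-\tau_j)\xi_j,\tag{2.1}$$

$$J=\int_0^Tf^0(s,x(s),u(s))\,ds+\sum_j\ell(\tau_j,\xi_j).\tag{2.2}$$

**Problem CI.** Minimise $J$ subject to (2.1) and $(x(0^-),x(T))\in\Omega$.

Fix an optimal solution $\bar x,\ \bar u,\ (\bar\tau_j,\bar\xi_j)_{j=1}^m$. Let $G(t,s)$ be the evolution operator of $A+f_x(t,\bar x(t),\bar u(t))$, and put

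$$\mathcal R=\Big\{\int_0^TG(T,s)[f(s,\bar x,u)-f(s,\bar x,\bar u)]\,ds\ \Big|\ u\in\mathcal U\Big\},\qquad Q=\{y_1-G(T,0)y_0\mid (y_0,y_1)\in\Omega\}.$$

We call a convex set *finite codimensional* if it contains a nonempty relatively open subset of a closed affine subspace of finite codimension.

Given $\psi^0\in\mathbb R$ and $\psi:[0,T]\to X^*$, write

$$H(t,x,u)=\psi^0f^0(t,x,u)+\langle\psi(t),f(t,x,u)\rangle,\qquad M(t,x)=\sup_{u\in U}H(t,x,u).$$

A *multiplier* is a pair $(\psi^0,\psi)\ne0$, with $\psi^0\le0$ and $\psi$ weak\* continuous, such that

$$\psi(t)=S(T-t)^*\psi(T)+\int_t^TS(s-t)^*H_x(s,\bar x(s),\bar u(s))\,ds\quad\text{(weak* integral)},\tag{2.3}$$

$$H(t,\bar x(t),\bar u(t))=M(t,\bar x(t))\quad\text{for almost every }t,\tag{2.4}$$

$$\langle\psi(\bar\tau_j)+\psi^0\ell_\xi(\bar\tau_j,\bar\xi_j),\xi-\bar\xi_j\rangle\le0,\qquad \xi\in K,\ 1\le j\le m,\tag{2.5}$$

$$\langle\psi(0),y_0-\bar x(0^-)\rangle-\langle\psi(T),y_1-\bar x(T)\rangle\le0,\qquad(y_0,y_1)\in\Omega.\tag{2.6}$$

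Set $x_j^+=\bar x(\bar\tau_j)$ and $x_j^-=x_j^+-\bar\xi_j$, and let

$$\Lambda_j=\psi^0\ell_t(\bar\tau_j,\bar\xi_j)+M(\bar\tau_j,x_j^-)-M(\bar\tau_j,x_j^+).$$

The *timing condition* is

$$\lim_{h\downarrow0}\Big\langle\psi(\bar\tau_j),\frac{S(h)\bar\xi_j-\bar\xi_j}{h}\Big\rangle=\Lambda_j.\tag{2.7}$$

It includes the existence of the limit. The following is our main result.

**Theorem 2.1 (Maximum principle).** *Let (H1)–(H4) hold, and let $\mathcal J$ be a set of indices with $0<\bar\tau_j<T$. Assume one of the following.*

**(A)** *The semigroup is analytic. For every $j\in\mathcal J$ and $R>0$ there is a continuous nondecreasing function $\mu$ such that, for all $s\le t$ near $\bar\tau_j$,*

$$|g(t,x,u)-g(s,x,u)|\le\mu(t)-\mu(s),\qquad |x|\le R,\ u\in U.\tag{2.8}$$

**(B)** *For every $j\in\mathcal J$, we have $\bar\xi_j\in\mathcal D(A)$, the limits $u_j^\pm=\bar u(\bar\tau_j\pm0)$ exist, and $g$ is continuous at each point of $\{\bar\tau_j\}\times X\times U$.*

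*Let $\mathcal I=\{1,\dots,m\}$ if $S$ is norm continuous on $(0,\infty)$, as it is in case (A). Otherwise let $\mathcal I=\{1,\dots,m\}\setminus\mathcal J$. Suppose that*

$$\overline{\operatorname{co}}\,\mathcal R+\sum_{j\in\mathcal I}G(T,\bar\tau_j)K-Q\quad\text{is finite codimensional.}\tag{2.9}$$

*Then there is a multiplier satisfying (2.7) for all $j\in\mathcal J$.*

To describe what happens without analyticity, define

$$\mathcal X=\Big\{\xi\in X\ \Big|\ \int_0^1|S(t+h)\xi-S(t)\xi|^2dt=o(h)\text{ as }h\downarrow0\Big\}.$$

By the semigroup property, the upper limit $1$ may be replaced by any positive number. For a unitary group the condition reads $|S(h)\xi-\xi|=o(\sqrt h)$.

**Theorem 2.2.** (i) *Let (H1)–(H4) hold, with $X$ reflexive and $\Omega=\Omega_0\times X$. Let $g_x$ be Lipschitz in $x$ on bounded sets, uniformly in $(t,u)$. Suppose that $0<\bar\tau_j<T$, that $\bar\xi_j\in\mathcal X$, and that for each $x$ the map $g(\cdot,x,u)$ is continuous at $\bar\tau_j$, uniformly in $u$. Then the solution of (2.3) with $\psi^0=-1$ and $\psi(T)=0$ is a multiplier, and*

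$$\limsup_{h\downarrow0}\Big\langle\psi(\bar\tau_j),\frac{S(h)\bar\xi_j-\bar\xi_j}h\Big\rangle\le\Lambda_j\le\liminf_{h\downarrow0}\Big\langle\psi(\bar\tau_j+h),\frac{S(h)\bar\xi_j-\bar\xi_j}h\Big\rangle.\tag{2.10}$$

(ii) *Let $X$ be a Hilbert space, $\xi\notin\mathcal X$ and $0<\tau<T$. There is a problem satisfying (H1)–(H4), with*

$$f=0,\quad K=X,\quad\Omega=\{0\}\times X,\quad f^0=\tfrac12|x-\varphi(t)|^2,\quad\varphi\in C^1,\quad\inf\ell>0,$$

*in which the single impulse $(\tau,\xi)$ is optimal and every multiplier violates the first inequality of (2.10).*

(iii) *In any Banach space, $\mathcal X=X$ if and only if $S$ is analytic.*

The problem in (ii) satisfies (2.8) and (2.9), so the two theorems give a characterisation.

**Corollary 2.3.** *A $C_0$-semigroup on a Hilbert space is analytic if and only if, whenever (H1)–(H4), (2.8) and (2.9) hold for an optimal solution and a set $\mathcal J$ of interior impulses, some multiplier satisfies (2.7) for all $j\in\mathcal J$.*

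**Remark 2.4.** If $\bar\xi_j\in\mathcal D(A)$, the left side of (2.7) is $\langle\psi(\bar\tau_j),A\bar\xi_j\rangle$. If also $u_j^\pm$ exist, then (2.4) and (2.7) give

$$\pm\big[H(\bar\tau_j,x_j^+,u_j^\pm)-H(\bar\tau_j,x_j^-,u_j^\pm)+\langle\psi(\bar\tau_j),A\bar\xi_j\rangle-\psi^0\ell_t(\bar\tau_j,\bar\xi_j)\big]\ge0.$$

These are (2.23) and (2.24) of [18].

Some of our assumptions are not listed in [18]: separability of $U$, joint continuity in $(x,u)$, the bound on $g$, and the time regularity of $g$ at the impulses. We assert no timing condition at $0$ or $T$. Example 5.1 shows that $\mathcal I$ cannot always contain every index, as it does in [18]. Example 5.2 shows that continuity in $t$ cannot replace (2.8).

**Remark 2.5.** One may not take the closure of the sum in (2.9). Let $X=l^2$, $A=\operatorname{diag}(-n)$, $f=0$, $f^0=\sum x_n/n$, $K=\{0\}$, $\ell=1$ and $\Omega=X\times\{0\}$. Then $Q$ is dense and $\bar x=0$. But (2.6) gives $\psi(0)=0$, so $\psi_n(T)=-\psi^0(e^{nT}-1)/n^2$. Thus there is no multiplier.

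## 3. Proof of the maximum principle

We adjoin the running cost to the state. Let $Z=\mathbb R\times X$, identify $X$ with $\{0\}\times X$, and extend $S(t)$ by the identity on $\mathbb R$. Regard $g$ as a function of $z=(x^0,x)$. The extended state satisfies (2.1) with $g$ in place of $f$. Put

$$F(s)=g(s,\bar z(s),\bar u(s)),\qquad B(s)=g_z(s,\bar z(s),\bar u(s)),$$

and let $G$ now denote the evolution operator of $A+B$. We use variation of constants in the following form. If $\zeta(t)=\sum_{t_i\le t}S(t-t_i)\zeta_i+\int_0^tS(t-s)\gamma(s)\,ds$, then

$$\zeta(t)=\sum_{t_i\le t}G(t,t_i)\zeta_i+\int_0^tG(t,s)[\gamma(s)-B(s)\zeta(s)]\,ds.\tag{3.1}$$

In particular,

$$G(t',t)y=S(t'-t)y+\int_t^{t'}G(t',s)B(s)S(s-t)y\,ds.\tag{3.2}$$

Let $\mathcal C=[0,\infty)\times\Omega\times K^m$, with elements $a=(\sigma,y_0,y_1,\xi_1,\dots,\xi_m)$. Let $W$ consist of the triples $w=(a,u,\tau)$, where $a\in\mathcal C$, $u\in\mathcal U$, and $\tau$ is an increasing $m$-tuple with $\tau_j=\bar\tau_j$ for $j\notin\mathcal J$. We give $W$ the metric

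$$d(w,w')=|a-a'|+|\tau-\tau'|+\int_0^T\min\{1,d_U(u,u')\}\,dt.$$

Let $z_w$ be the extended trajectory starting from $y_0$, and put $F_w=g(\cdot,z_w,u)$. With $\bar J$ the optimal cost, define

$$\Phi(w)=z_w(T)+\Big(\sum_j\ell(\tau_j,\xi_j)+\sigma-\bar J,\ -y_1\Big)\in Z.$$

The optimal solution gives a point $\bar w=(\bar a,\bar u,\bar\tau)$ with $\sigma=0$ and $\Phi(\bar w)=0$. By optimality,

$$\Phi(w)\ne(-\varepsilon,0)\qquad\text{for all }w\in W,\ \varepsilon>0.\tag{3.3}$$

**Lemma 3.1.** *The map $\Phi$ is continuous, and $z_w,F_w\in L^1(0,T;Z)$ depend continuously on $w$. Let $\widetilde G$ be the evolution operator of $A+\widetilde B$, where*

$$\widetilde B(s)=\int_0^1g_z\big(s,z_w+\vartheta(z_{w'}-z_w),u'\big)\,d\vartheta.$$

*As $w,w'\to\bar w$, we have $\sup_{s\le t}\|\widetilde G(t,s)-G(t,s)\|\to0$, and $\|\widetilde G(T,\tau_j)-G(T,\bar\tau_j)\|\to0$ for $j\in\mathcal I$.*

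PROOF: Let $w_n\to w$. The trajectories are uniformly bounded, and Gronwall's inequality gives

$$|z_{w_n}(t)-z_w(t)|\le\beta_n(t)+C\int_0^T\beta_n(s)\,ds.$$

Here $\beta_n(t)$ is the norm of the difference of the initial and impulse terms, plus $C\int_0^T|g(s,z_w,u_n)-F_w|\,ds$. The $\beta_n$ are uniformly bounded. They tend to zero at $T$ and at every $t$ other than the impulse times of $w$. Dominated convergence, along subsequences on which the controls converge almost everywhere, proves the first assertion.

In the same way $\widetilde B\to B$ boundedly in $L^1(0,T;\mathcal L(Z))$, so $\widetilde G\to G$ by Gronwall's inequality. Finally, if $j\in\mathcal I\cap\mathcal J$, then $S$ is norm continuous on $(0,\infty)$. By (3.2), $G(T,\cdot)$ is then norm continuous at $\bar\tau_j<T$. ∎

Define the bounded linear map

$$L(\sigma,y_0,y_1,\xi)=\Big(\sigma+\sum_j\langle\ell_\xi(\bar\tau_j,\bar\xi_j),\xi_j\rangle,\ -y_1\Big)+G(T,0)y_0+\sum_jG(T,\bar\tau_j)\xi_j.$$

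Let $\mathcal C_1$ be the set of $a\in\mathcal C$ with $|a-\bar a|\le1$ and $\xi_j=\bar\xi_j$ for $j\notin\mathcal I$. Let $\mathcal V$ be the convex hull of the vectors

$$V(a,u)=L(a-\bar a)+\int_0^TG(T,s)[g(s,\bar z,u)-F]\,ds,\qquad a\in\mathcal C_1,\ u\in\mathcal U.$$

This set is bounded and contains $0$. The next lemma realises its elements from all points near $\bar w$, continuously in a parameter.

**Lemma 3.2.** *For every $\eta>0$ there is $\delta\in(0,1)$ with the following property. Let $P$ be a compact metric space, and let $w:P\to W$ be continuous with $d(w(p),\bar w)\le\delta$. Let $v(p)=\sum_i\alpha_i(p)V(a_i,u_i)$ be a finite convex combination with continuous coefficients, and let $0<\rho\le\delta$. Then there is a continuous $w':P\to W$ such that, for all $p$,*

$$\tau'=\tau,\qquad|a'-a|\le2\rho,\qquad\operatorname{meas}\{u'\ne u\}\le\rho T,\qquad|\Phi(w')-\Phi(w)-\rho v|\le\eta\rho.$$

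PROOF: Put $a'=a+\rho(\sum\alpha_ia_i-a)$. Divide $[0,T]$ into $n$ equal cells. In each cell, mark off consecutive intervals of lengths $\rho\alpha_i(p)T/n$, and let $E_i(p)$ be the union of the $i$th intervals. Put $u'=u_i$ on $E_i(p)$ and $u'=u$ elsewhere. Then $w'$ is continuous and has the first three properties.

Subtracting the state equations gives the exact identity

$$\Phi(w')-\Phi(w)=\widetilde L(a'-a)+\sum_i\int_{E_i}\widetilde G(T,s)[g(s,z_w,u_i)-F_w]\,ds.$$

Here $\widetilde L$ is $L$ with $G,\bar\tau_j$ replaced by $\widetilde G,\tau_j$, and with $\ell_\xi(\bar\tau_j,\bar\xi_j)$ replaced by the mean of $\ell_\xi(\tau_j,\cdot)$ over $[\xi_j,\xi_j']$.

Below, $o(1)$ tends to zero with $\delta$, uniformly in all other choices. By Lemma 3.1 and the definition of $\mathcal C_1$,

$$\widetilde L(a'-a)=\rho\sum\alpha_iL(a_i-\bar a)+\rho\,o(1).$$

Replacing $\widetilde G$ by $G$ in the integrals also costs $\rho\,o(1)$, since $\sum\operatorname{meas}E_i=\rho T$.

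The operators $\gamma\mapsto\int_{E_i(p)}\gamma-\rho\alpha_i(p)\int_0^T\gamma$ have norm at most $2$ on $L^1(0,T;Z)$. For continuous $\gamma$ they tend to zero as $n\to\infty$, uniformly in $p$. Hence they tend to zero uniformly on compact subsets of $L^1$. The functions $G(T,\cdot)[g(\cdot,z_{w(p)},u_i)-F_{w(p)}]$ form such a subset. So for large $n$ we may replace every $\int_{E_i}$ by $\rho\alpha_i\int_0^T$, with total error at most $\eta\rho/2$.

Finally, replacing $z_w,F_w$ by $\bar z,F$ costs at most $C\rho(\|z_w-\bar z\|_{L^1}+\|F_w-F\|_{L^1})=\rho\,o(1)$. ∎

We now define a set $\mathcal B$ of time variations and a linear map $Y$.

*Case (A).* Choose small disjoint open intervals $N_j\ni\bar\tau_j$, $j\in\mathcal J$, whose closures lie in $(0,T)$ and contain no other impulse time. Let $R$ bound all trajectories with $d(w,\bar w)\le1$. We may take one continuous, strictly increasing $\mu$ on $[0,T]$ such that (2.8) holds on each $\overline N_j$. Let $\mathcal B$ be the set of $b\in C_c^\infty(\bigcup N_j)$ that are constant near each $\bar\tau_j$ and satisfy $\int|b|\,d\mu\le1$. Put

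$$\Gamma_b(t,s)=(b(t)-b(s))AS(t-s)\quad(s<t),\qquad\Gamma_b(t,t)=0.$$

By analyticity, $\|\Gamma_b(t,s)\|\le C\|b'\|_\infty$. Let $\zeta_b$ be the bounded solution of

$$\zeta_b(t)=R_b(t)+\int_0^tS(t-s)[B\zeta_b+b'F]\,ds,\tag{3.4}$$

where

$$R_b(t)=\Gamma_b(t,0)\bar x(0^-)+\sum_{\bar\tau_i\le t}\Gamma_b(t,\bar\tau_i)\bar\xi_i+\int_0^t\Gamma_b(t,s)F(s)\,ds.$$

Define $Y(b)=\zeta_b(T)+\big(\sum_j\ell_t(\bar\tau_j,\bar\xi_j)b(\bar\tau_j),\,0\big)$.

*Case (B).* Let $\mathcal B=\mathbb R^{\mathcal J}$ and $g_j^\pm=g(\bar\tau_j,x_j^\pm,u_j^\pm)$. For $b=(h_j)$ define

$$Y(b)=\sum_{j\in\mathcal J}h_j\Big\{\big(\ell_t(\bar\tau_j,\bar\xi_j),0\big)-G(T,\bar\tau_j)\big[A\bar\xi_j+g_j^+-g_j^-\big]\Big\}.$$

In both cases, a *family* means finitely many pairs $(e_i,b_i)$, $1\le i\le k$, with $e_i\in[0,\infty)(\mathcal C-\bar a)$ and $b_i\in\mathcal B$. For a family, write

$$Dp=\sum_ip_i\big(Le_i+Y(b_i)\big),\qquad P_r=\Big\{p\in[0,\infty)^k\ \Big|\ |p|=\sum p_i\le r\Big\}.$$

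**Lemma 3.3.** *There is a constant $c_0\ge0$ such that, for every family and all small $r$, there is a continuous map $w:P_r\to W$ with $w(0)=\bar w$ and*

$$|\Phi(w(p))-Dp|\le c_0|p|+o(|p|).$$

PROOF: Put $a(p)=\bar a+\sum p_ie_i$, which lies in $\mathcal C$ for small $p$, and $b=\sum p_ib_i$. The symbols $O$ and $o$ may depend on the family.

*Case (A).* For small $p$, the map $\theta(t)=t+b(t)$ is a diffeomorphism of $[0,T]$ preserving each $N_j$. Take $\tau_j=\theta(\bar\tau_j)$ and $u=\bar u\circ\theta^{-1}$. By Lusin's theorem and the uniform bi-Lipschitz bounds for $\theta$, the control $u$ is continuous in measure as a function of $p$.

The function $y=z_{w(p)}\circ\theta$ satisfies

$$y(t)=S(\theta(t))y_0+\sum_{\bar\tau_i\le t}S(\theta(t)-\theta(\bar\tau_i))\xi_i+\int_0^tS(\theta(t)-\theta(s))\,g(\theta(s),y(s),\bar u(s))\,\theta'(s)\,ds.\tag{3.5}$$

We have $\theta(t)-\theta(s)=(t-s)(1+O(|p|))$. Taylor's formula and the bound for $A^2S$ therefore give, uniformly in $s\le t$,

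$$\|S(\theta(t)-\theta(s))-S(t-s)-\Gamma_b(t,s)\|=O(|p|^2).\tag{3.6}$$

By Fubini's theorem,

$$\int_0^T|\mu(\theta(s))-\mu(s)|\,ds=\int_0^T|t-\theta^{-1}(t)|\,d\mu(t)=\int|b|\,d\mu+O(|p|^2)\le|p|+O(|p|^2).$$

Let $M_0=\sup_{[0,T]}\|S\|$. Replacing $g(\theta(s),\cdot,\cdot)$ by $g(s,\cdot,\cdot)$ thus changes the right side of (3.5) by at most $M_0|p|+O(|p|^2)$. Together with (3.6) and Gronwall's inequality, this gives $\sup|y-\bar z|=O(|p|)$. Dominated convergence then gives

$$\|g(\cdot,y,\bar u)-F-B(y-\bar z)\|_{L^1}=o(|p|).$$

Consequently the remainder

$$\varrho(t)=y(t)-\bar z(t)-\zeta_b(t)-G(t,0)(y_0-\bar x(0^-))-\sum_{\bar\tau_i\le t}G(t,\bar\tau_i)(\xi_i-\bar\xi_i)$$

satisfies

$$|\varrho(t)|\le M_0|p|+o(|p|)+M_0\|B\|_\infty\int_0^t|\varrho|\,ds.$$

Since $\theta(T)=T$ and $\ell$ is $C^1$, the assertion follows with $c_0=M_0\exp(M_0\|B\|_\infty T)$.

*Case (B).* Write $b=(h_j)$ and take $\tau_j=\bar\tau_j+h_j$. Let $I_j$ be the half-open interval between $\bar\tau_j$ and $\tau_j$. On $I_j$ use the control $u_j^-$ if $h_j>0$, and $u_j^+$ if $h_j<0$. Use $\bar u$ elsewhere.

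Let $\zeta=z_{w(p)}-\bar z$. Since $\bar\xi_j\in\mathcal D(A)$, Gronwall's inequality gives $\zeta=O(|p|)$ off $\bigcup I_j$, and $\zeta=-(\operatorname{sgn}h_j)\bar\xi_j+o(1)$ on $I_j$. By (3.1),

$$\zeta(T)=G(T,0)(y_0-\bar x(0^-))+\sum_j[G(T,\tau_j)\xi_j-G(T,\bar\tau_j)\bar\xi_j]+\int_0^TG(T,s)[F_{w(p)}-F-B\zeta]\,ds.$$

The integral off $\bigcup I_j$ is $o(|p|)$. On $I_j$ the last bracket equals $(\operatorname{sgn}h_j)[g_j^--g_j^++B\bar\xi_j]+o(1)$. Applying (3.1) to the functions $\bar\xi_j\chi_{[t,T]}$ gives

$$G(T,\tau_j)\bar\xi_j-G(T,\bar\tau_j)\bar\xi_j=-\int_{\bar\tau_j}^{\tau_j}G(T,s)(A+B(s))\bar\xi_j\,ds,$$

so the terms containing $B\bar\xi_j$ cancel. Finally, $[G(T,\tau_j)-G(T,\bar\tau_j)](\xi_j-\bar\xi_j)=o(|p|)$, because $G$ is strongly continuous and the family is finite. The assertion follows with $c_0=0$. ∎

Put $c=2(c_0+1)$.

**Lemma 3.4.** *For every family and every $n\ge1$, the closure of $n\mathcal V+DP_1$ does not contain the ball $\{|z|\le c\}$.*

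PROOF: Suppose that it does. Take $\delta$ from Lemma 3.2 with $\eta=c/(4n)$, and let $w_0$ be the map of Lemma 3.3. Choose $r>0$ so small that, on $P_r$,

$$|\Phi(w_0(p))+(r^2,0)-Dp|\le cr/2,\qquad d(w_0(p),\bar w)+(2+T)nr\le\delta.$$

Put $\rho_\nu=2^{-\nu-1}r$ and $q_0=0$. We construct continuous maps $w_\nu,q_\nu$ on $P_r$ such that

$$\varepsilon_\nu(p)=\Phi(w_\nu(p))+(r^2,0)+D(q_\nu(p)-p)\quad\text{satisfies}\quad|\varepsilon_\nu|\le c\rho_\nu.$$

This holds for $\nu=0$. Suppose it holds for $\nu$. Approximate $-\varepsilon_\nu/\rho_\nu$ locally by elements of $n\mathcal V+DP_1$, and use a finite partition of unity. We obtain $v$ as in Lemma 3.2 and a continuous $\kappa:P_r\to P_1$ with

$$|\varepsilon_\nu/\rho_\nu+nv+D\kappa|\le c/4.$$

Let $w_{\nu+1}$ be given by Lemma 3.2 with $\rho=n\rho_\nu$, and put $q_{\nu+1}=q_\nu+\rho_\nu\kappa$. Then $|\varepsilon_{\nu+1}|\le c\rho_\nu/2=c\rho_{\nu+1}$. Since $\sum\rho_\nu=r$, all the $w_\nu$ stay within distance $\delta$ of $\bar w$.

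The maps $q_\nu$ converge uniformly to a continuous map $q:P_r\to P_r$. By Brouwer's theorem, $q(p)=p$ for some $p$. At this $p$ the times are fixed and the points $a_\nu$ converge in $\mathcal C$. Also $\sum\operatorname{meas}\{u_{\nu+1}\ne u_\nu\}<\infty$, so $u_\nu(t)$ is eventually constant for almost every $t$. Hence $w_\nu(p)$ converges to some $w\in W$, and $\Phi(w)=(-r^2,0)$. This contradicts (3.3). ∎

**Lemma 3.5.** *There is $\lambda\in Z^*\setminus\{0\}$ that is nonnegative on $\mathcal V$ and on $L(\mathcal C-\bar a)$, and satisfies $|\langle\lambda,Y(b)\rangle|\le c$ for all $b\in\mathcal B$.*

PROOF: Let $\iota$ run over the pairs consisting of a family and an integer $n$, directed by inclusion and size. By Lemma 3.4 and separation, there is $\lambda_\iota$ of norm one with $\lambda_\iota\ge-c$ on $n\mathcal V+DP_1$. Pass to a subnet converging weak\* to some $\lambda$. Then $\lambda\ge0$ on $\mathcal V$, and $\langle\lambda,Le+Y(b)\rangle\ge-c$ for every permitted pair $(e,b)$. The vectors $e$ form a cone, and $\mathcal B$ is symmetric and contains $0$. This gives the stated inequalities.

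It remains to show that $\lambda\ne0$. Let $\pi:Z\to X$ be the projection. A translate of the set in (2.9) is contained in $\bigcup_nn\,\overline{\pi\mathcal V}$. By Baire's theorem,

$$\overline{\pi\mathcal V}\supset x_*+\{x\in X_1\mid|x|\le r\}$$

for some $x_*\in X$, some $r>0$ and some closed subspace $X_1$ of finite codimension.

Suppose that $\lambda=0$, and write $\lambda_\iota=(\lambda_\iota^0,\lambda_\iota^1)$. Then $\lambda_\iota^0\to0$. Since $\mathcal V$ is bounded, $\lambda^1_\iota\ge-o(1)$ on $\overline{\pi\mathcal V}$. Hence

$$r\,\|\lambda_\iota^1|_{X_1}\|\le\langle\lambda^1_\iota,x_*\rangle+o(1)\to0.$$

On a finite dimensional complement of $X_1$, weak\* convergence is norm convergence. Thus $|\lambda_\iota|\to0$, a contradiction. ∎

Define $\Psi(t)=-G(T,t)^*\lambda=(\psi^0,\psi(t))$. The first component is constant, because $G(T,t)(1,0)=(1,0)$. By (3.2),

$$\langle\Psi(t),y\rangle=\langle\Psi(t'),S(t'-t)y\rangle+\int_t^{t'}\langle\Psi(s),B(s)S(s-t)y\rangle\,ds,\qquad t\le t'.\tag{3.7}$$

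The next two lemmas concern case (A). Fix $j\in\mathcal J$ and write $\tau=\bar\tau_j$, $\xi=\bar\xi_j$ and $N=N_j$.

**Lemma 3.6.** (i) *$\Psi$ is norm continuous on $N$.*

(ii) *As $r\downarrow0$, the functions $\langle\Psi(t),AS(r)\bar z(t)\rangle$ converge locally uniformly on $N\setminus\{\tau\}$ to a function $\Pi$. There is $\Pi_0\in C(N)$ such that*

$$\Pi(t)=\Pi_0(t)\quad(t<\tau),\qquad\Pi(t)=\Pi_0(t)+\langle\Psi(t),AS(t-\tau)\xi\rangle\quad(t>\tau).$$

(iii) *$\langle\Psi(\tau)-\Psi(\tau+r),AS(r)\xi\rangle\to0$ as $r\downarrow0$.*

PROOF: Take $t'=T$ in (3.7). Norm continuity of $S$ on $(0,\infty)$ gives (i). The bounds for $A^kS$ give, for $t\in N$ and $0<r\le1$,

$$|\langle\Psi(t),AS(r)y\rangle|\le C(1+|\log r|)|y|,\qquad|\langle\Psi(t),A^2S(r)y\rangle|\le C|y|/r.\tag{3.8}$$

The function $\hat z(t)=\bar z(t)-S(t-\tau)\xi\,\chi_{[\tau,T]}(t)$ is continuous on $N$. Since $N$ stays away from $0$ and from the other impulse times, the state equation gives $|AS(r)\hat z(t)|\le C(1+|\log r|)$ on $N$. Therefore

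$$\Big|\frac{\partial}{\partial r}\langle\Psi(t),AS(r)\hat z(t)\rangle\Big|=\big|\langle\Psi(t),AS(r/2)AS(r/2)\hat z(t)\rangle\big|\le C(1+|\log r|)^2.$$

This bound is integrable at $r=0$. So $\langle\Psi,AS(r)\hat z\rangle$ converges uniformly on $N$ to a continuous function $\Pi_0$, which proves (ii).

For (iii), let $\phi_r(y)=\langle\Psi(\tau)-\Psi(\tau+r),AS(r)y\rangle$. By (3.7),

$$\phi_r(y)=\int_r^{2r}\langle\Psi(\tau+r),A^2S(s)y\rangle\,ds+\int_0^r\langle\Psi(\tau+s),B(\tau+s)AS(r+s)y\rangle\,ds.$$

By (3.8), $|\phi_r(y)|\le C|y|$ uniformly for small $r$. By (i), $\phi_r(y)\to0$ for $y\in\mathcal D(A)$. By density this holds for every $y$. ∎

**Lemma 3.7.** *If $b\in\mathcal B$ is supported in $N$, then*

$$\langle\Psi(T),Y(b)\rangle=\int_Nb'(t)\big[\Pi(t)+\langle\Psi(t),F(t)\rangle\big]dt+\psi^0\ell_t(\tau,\xi)b(\tau).$$

PROOF: For $r>0$, the state equation and Fubini's theorem give

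$$S(r)R_b(t)=\int_0^tS(t-s)\,b'(s)AS(r)\bar z(s)\,ds.$$

Apply $S(r)$ to (3.4) and use (3.1). We obtain

$$\langle\Psi(T),S(r)\zeta_b(T)\rangle=\int_0^T\big\langle\Psi,\ b'AS(r)\bar z+b'S(r)F+S(r)B\zeta_b-BS(r)\zeta_b\big\rangle\,ds.$$

Let $r\downarrow0$. The last two terms cancel in the limit by dominated convergence. Lemma 3.6(ii) applies to the first term, since $b'$ has compact support in $N\setminus\{\tau\}$. ∎

COMPLETION OF THE PROOF OF THEOREM 2.1: We have $(\psi^0,\psi(T))=-\lambda\ne0$, and (3.7) gives (2.3). Varying the components of $a$ separately in $\langle\lambda,L(a-\bar a)\rangle\ge0$ gives $\psi^0\le0$, (2.5) and (2.6). The inequality $\langle\lambda,V(\bar a,u)\rangle\ge0$ says that

$$\int_0^T[H(t,\bar x,u)-H(t,\bar x,\bar u)]\,dt\le0,\qquad u\in\mathcal U.$$

Take $u=v$ on an arbitrary measurable set and $u=\bar u$ elsewhere, with $v$ in a countable dense subset of $U$. This gives (2.4).

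In case (B), $\mathcal B$ is a linear space, so $\langle\lambda,Y(b)\rangle=0$ for all $b$. That is,

$$\langle\psi(\bar\tau_j),A\bar\xi_j\rangle+H(\bar\tau_j,x_j^+,u_j^+)-H(\bar\tau_j,x_j^-,u_j^-)=\psi^0\ell_t(\bar\tau_j,\bar\xi_j).$$

For fixed $v\in U$, let $t\to\bar\tau_j\pm0$ in $H(t,\bar x(t),v)\le H(t,\bar x(t),\bar u(t))$. We find that $H(\bar\tau_j,x_j^\pm,u_j^\pm)=M(\bar\tau_j,x_j^\pm)$, and (2.7) follows.

In case (A), $M$ is continuous on $N\times\{|x|\le R\}$, by (H3), (2.8) and Lemma 3.6(i). Hence

$$E(t)=\Pi(t)+M(t,\bar x(t))-\psi^0\ell_t(\tau,\xi)\chi_{(\tau,T]}(t)$$

is continuous on $N\setminus\{\tau\}$. Lemmas 3.5 and 3.7, (2.4) and homogeneity give

$$\Big|\int_Nb'E\,dt\Big|\le c\int_N|b|\,d\mu$$

for every $b\in C_c^\infty(N)$ that is constant near $\tau$. Take $t_1<\tau<t_2$ in $N$, and let $b$ run through mollifications of $\chi_{[t_1,t_2]}$. Then

$$|E(t_2)-E(t_1)|\le c\,(\mu(t_2)-\mu(t_1)).$$

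The left limit $E(\tau-0)=\Pi_0(\tau)+M(\tau,x_j^-)$ exists. Since $\mu$ is continuous, the right limit exists and equals it. By Lemma 3.6(ii), this means that

$$\langle\Psi(\tau+r),AS(r)\xi\rangle\to\Lambda_j\qquad(r\downarrow0).$$

By Lemma 3.6(iii), also $\langle\psi(\tau),AS(r)\xi\rangle\to\Lambda_j$. This expression is the derivative of $r\mapsto\langle\psi(\tau),S(r)\xi\rangle$, which is continuous at $0$. The mean value theorem gives (2.7). ∎

## 4. Proof of Theorem 2.2

Write $\Delta_h=S(h)-I$.

PROOF OF (i): Here $Q=X$, so Theorem 2.1 with $\mathcal J=\emptyset$ provides a multiplier. By (2.6) we have $\psi(T)=0$, and we may normalise $\psi^0=-1$. Since $X$ is reflexive, $S^*$ is strongly continuous [14, Corollary 1.10.6]. Picard iteration in (2.3) then shows that $\psi$ is norm continuous. Writing $\tau,\xi,x^\pm$ for $\bar\tau_j,\bar\xi_j,x_j^\pm$, we get $M(t,\bar x(t))\to M(\tau,x^\pm)$ as $t\to\tau\pm0$.

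Fix $v\in U$ and a small $h>0$. Move the impulse to $\tau\mp h$, and use the control $v$ on the interval $I_h$ between the old and new times. Change nothing else. The new process is admissible; call its extended state $z_h$ and its cost $J_h$. Let $t_h$ be the right end of $I_h$, and put $\zeta=z_h-\bar z$. Then

$$\zeta(t_h)=\pm\Delta_h\xi+\int_{I_h}S(t_h-s)[g(s,z_h,v)-F]\,ds.$$

Gronwall's inequality and $\xi\in\mathcal X$ give

$$\|\zeta\|_{L^2(t_h,T)}\le C\|S(\cdot)\zeta(t_h)\|_{L^2(0,T)}=o(\sqrt h).$$

On $(t_h,T)$ we have $|g(s,z_h,\bar u)-F-B\zeta|\le C|\zeta|^2$. Hence (3.1) and optimality give

$$0\ge\bar J-J_h=\langle\Psi(t_h),\zeta(t_h)\rangle\mp h\psi^0\ell_t(\tau,\xi)+o(h).$$

By (3.7), $\langle\Psi(t_h),S(t_h-s)y\rangle=\langle\Psi(s),y\rangle+O(h)|y|$ on $I_h$. On this interval the new state tends to $x^\pm$ and the optimal state tends to $x^\mp$. Using (2.4), we obtain

$$\pm\langle\psi(t_h),\Delta_h\xi\rangle+h\big[H(\tau,x^\pm,v)-M(\tau,x^\mp)\mp\psi^0\ell_t(\tau,\xi)\big]\le o(h).$$

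Divide by $h$, let $h\downarrow0$, and take the supremum over $v$. The two signs give the two inequalities in (2.10). ∎

PROOF OF (ii): Let $U$ be a point and $\bar x(s)=S(s-\tau)\xi\,\chi_{[\tau,T]}(s)$. Choose $\varphi\in C^1([0,T];X)$ so close to $\bar x$ in $L^2$ that

$$\beta=\tfrac12\|\bar x-\varphi\|_{L^2}^2<\alpha/4,\qquad\text{where }\alpha=\tfrac12\|\varphi\|_{L^2}^2.$$

Since $\bar x$ jumps, $\beta>0$. The running cost of a single impulse $(t,y)$ is

$$J_0(t,y)=\alpha+\int_0^{T-t}\big[\tfrac12|S(s)y|^2-\langle\varphi(s+t),S(s)y\rangle\big]ds,$$

which is $C^1$ on $[0,T]\times X$. Put

$$\ell(t,y)=\alpha/2+\beta\exp\big(1-J_0(t,y)/\beta\big).$$

With no impulse the cost is $\alpha$, and with two or more it exceeds $\alpha$. With one impulse it is at least $\alpha/2+2\beta$, because $e^{1-s}\ge2-s$. This value is less than $\alpha$ and is attained at $(\tau,\xi)$. So $(\tau,\xi)$ is optimal, and $\ell_t=-\partial_tJ_0$ there.

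Every multiplier has $\psi(T)=0$. After scaling, $\psi^0=-1$ and $\psi(\tau)=-\partial_yJ_0(\tau,\xi)$. Also

$$\Lambda_1=-\ell_t(\tau,\xi)+f^0(\tau,\xi)-f^0(\tau,0).$$

The impulses $(\tau-h,\xi)$ and $(\tau,S(h)\xi)$ give the same state after $\tau$. Hence

$$J_0(\tau,S(h)\xi)=J_0(\tau-h,\xi)-h[f^0(\tau,\xi)-f^0(\tau,0)]+o(h)=J_0(\tau,\xi)-h\Lambda_1+o(h).$$

Expanding the quadratic function $J_0(\tau,\cdot)$ about $\xi$, we conclude that

$$\langle\psi(\tau),\Delta_h\xi\rangle=h\Lambda_1+\frac12\int_0^{T-\tau}|S(t)\Delta_h\xi|^2dt+o(h).$$

Since $\xi\notin\mathcal X$, the first inequality of (2.10) fails. ∎

PROOF OF (iii): If $S$ is analytic, then $\|S(t)\Delta_h\|\le C\min\{1,h/t\}$. Hence $\int_0^1|S(t)\Delta_h\xi|^2dt\le Ch|\xi|^2$. The integral is $O(h^2)$ for $\xi\in\mathcal D(A)$, so $\mathcal X=X$ by density.

Conversely, let $\mathcal X=X$. The uniform boundedness principle gives $\int_0^1|S(t)\Delta_h\xi|^2dt\le Ch|\xi|^2$ for $0<h\le1$. Since $|S(t)y|\le C|S(s)y|$ for $s\le t\le1$, it follows that

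$$\|S(t)\Delta_h\|\le C(h/t)^{1/2},\qquad0<h,t\le1.\tag{4.1}$$

Criteria for analyticity of this kind go back to Beurling and Kato [2, 10]. We finish directly, by Marchaud's dyadic argument. Fix $t$, put $h=2^{-n}t$, and let $\alpha_n=\|S(3t)\Delta_h\|$ and $\beta_n=\|S(3t)\Delta_h^2\|$. We have

$$\Delta_{2h}=2\Delta_h+\Delta_h^2,\qquad\Delta_{2h}^2=4\Delta_h^2+\Delta_h^3(4I+\Delta_h).$$

These identities and the cube of (4.1) give

$$2\alpha_n\le\alpha_{n-1}+\beta_n,\qquad4\beta_n\le\beta_{n-1}+C2^{-3n/2}.$$

Thus $\beta_n\le C2^{-3n/2}$, and then $\alpha_n\le C2^{-n}$, uniformly in $t$. Letting $n\to\infty$, we get $|AS(3t)\xi|\le C|\xi|/t$ for $\xi\in\mathcal D(A)$. Since $A$ is closed and densely defined, $S$ is analytic. ∎

## 5. Two counterexamples

**Example 5.1.** This problem satisfies all the hypotheses of [18, Theorem 2.1], but not its conclusion.

Let $X=L^2(\mathbb R)$, $(S(t)x)(r)=x(r-t)$, $T=2$ and $f=f^0=0$. Let $K$ be the subspace of functions vanishing on $(0,\infty)$. Take a smooth $\gamma$ that is positive on $(0,1)$ and zero elsewhere. Put

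$$\Omega=\{0\}\times\{y\mid y=\gamma\text{ on }(-\infty,1)\},\qquad\ell(t,\xi)=3-t+\sqrt{1+|\xi|^2}.$$

An impulse at time $\tau$ affects $x(2)$ only on $(-\infty,2-\tau]$. So every admissible control has an impulse at some $\tau_j\le1$, and it satisfies $\sum|\xi_j|\ge|\gamma|$. Its cost is therefore at least $2+\sqrt{1+|\gamma|^2}$. This value is attained by the single impulse $\bar\tau=1$, $\bar\xi=S(-1)\gamma\in\mathcal D(A)$. Moreover, $S(1)K-Q=X$.

By (2.6), $\psi(2)$ vanishes on $(1,\infty)$, so $\psi(1)\in K$. Then (2.5) gives

$$\psi(1)=-\psi^0\bar\xi\big/\sqrt{1+|\bar\xi|^2}.$$

Every multiplier thus has $\psi^0<0$. Since $A$ is skew-adjoint, $\langle\psi(1),A\bar\xi\rangle=0$. Inequality (2.23) of [18] now reads $\psi^0\ge0$, which is false. Likewise (2.7) fails.

**Example 5.2.** In case (A), continuity in $t$ cannot replace (2.8).

Let $X=\mathbb R\times l^2$ and $A=0\oplus A_0$, where $A_0=\operatorname{diag}(-2^n)$. This semigroup is analytic. Let $\eta=(n^{-2/3})_{n\ge1}$ and $k(s)=-sA_0e^{A_0s}\eta$. The function $k$ is continuous, has positive entries for $s>0$, and tends to $0$ as $s\downarrow0$. On $[2^{-n-1},2^{-n}]$ we have $|k(s)|\ge n^{-2/3}/(2e)$, so

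$$\int_0^1|k(s)|^{3/2}\,\frac{ds}s=\infty.$$

Define a continuous function $\varphi$ on $[0,2]$ by $\varphi=0$ on $[0,1]$ and $\varphi(1+s)=k(s)/|k(s)|^{1/2}$. Take

$$T=2,\quad f(t,(x',x''))=(\langle\varphi(t),x''\rangle,0),\quad f^0=0,\quad K=\{(0,\eta)\},\quad\ell=2+t.$$

Starting from $0$, a single impulse at time $\tau$ gives

$$x'(2)=\gamma(\tau)=\int_\tau^2\langle\varphi(s),e^{A_0(s-\tau)}\eta\rangle\,ds.$$

For $0<h\le1$ we have $0<\gamma(1-h)<\gamma(1)$. By Fatou's lemma, $(\gamma(1)-\gamma(1-h))/h\to\infty$.

Let $\Omega=\{0\}\times(\{\gamma(1)\}\times l^2)$, so that (2.9) holds. The single impulse at time $1$ is optimal: no impulse or a single earlier one is inadmissible, and every other choice costs more. A multiplier has $\psi(2)=(\lambda,0)$ for some $\lambda\in\mathbb R$, and

$$\langle\psi(1),\Delta_h\bar\xi\rangle=\lambda\,(\gamma(1-h)-\gamma(1)).$$

Thus (2.7) would force $\lambda=0$, and then $\psi^0=\Lambda_1=0$. No multiplier satisfies the timing condition.

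## References

[1] E.R. Avakov, G.G. Magaril-Il'yaev and V.M. Tikhomirov, 'Lagrange's principle in extremum problems with constraints', *Russian Math. Surveys* **68** (2013), 401–433.

[2] A. Beurling, 'On analytic extension of semigroups of operators', *J. Funct. Anal.* **6** (1970), 387–400.

[3] Y. Cao and J. Yong, 'Stochastic optimal impulse controls with changing running costs', arXiv:2511.06628.

[4] F.H. Clarke and R.B. Vinter, 'Optimal multiprocesses', *SIAM J. Control Optim.* **27** (1989), 1072–1091.

[5] S. Court, K. Kunisch and L. Pfeiffer, 'Hybrid optimal control problems for a class of semilinear parabolic equations', arXiv:1611.09745.

[6] A.V. Dmitruk and A.M. Kaganovich, 'The hybrid maximum principle is a consequence of Pontryagin maximum principle', *Systems Control Lett.* **57** (2008), 964–970.

[7] Y. Duan, L. Wang and C. Zhang, 'Minimal time impulse control of the heat equation', arXiv:1806.06512.

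[8] H.O. Fattorini, 'A unified theory of necessary conditions for nonlinear nonconvex control systems', *Appl. Math. Optim.* **15** (1987), 141–185.

[9] H. Halkin, 'Implicit functions and optimization problems without continuous differentiability of the data', *SIAM J. Control* **12** (1974), 229–236.

[10] T. Kato, 'A characterization of holomorphic semigroups', *Proc. Amer. Math. Soc.* **25** (1970), 495–498.

[11] X. Li and Y. Yao, 'Maximum principle of distributed parameter systems with time lags', in *Distributed Parameter Systems*, Lecture Notes in Control and Information Sciences 75, pp. 410–427 (Springer-Verlag, Berlin, 1985).

[12] X. Li and J. Yong, 'Necessary conditions of optimal control for distributed parameter systems', *SIAM J. Control Optim.* **29** (1991), 895–908.

[13] M. Palladino and R.B. Vinter, 'Regularity of the Hamiltonian along optimal trajectories', arXiv:1912.11863.

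[14] A. Pazy, *Semigroups of linear operators and applications to partial differential equations* (Springer-Verlag, New York, 1983).

[15] J.-P. Raymond and H. Zidani, 'Pontryagin's principle for time-optimal problems', *J. Optim. Theory Appl.* **101** (1999), 375–402.

[16] F. Rüffler and F.M. Hante, 'Optimal switching for hybrid semilinear evolutions', arXiv:1605.05153.

[17] E. Trélat, L. Wang and Y. Zhang, 'Impulse and sampled-data optimal control of heat equations, and error estimates', arXiv:1509.05932.

[18] J. Yong and P. Zhang, 'Necessary conditions of optimal impulse controls for distributed parameter systems', *Bull. Austral. Math. Soc.* **45** (1992), 305–326.
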